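# Entropy Metrics and the Size of Decision Trees

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *A decision tree can be grown by choosing, at each node, the attribute closest to the class partition in a normalized entropy metric $e_\beta$, $\beta\ge1$. We determine, up to constant factors in the exponent, the worst-case size of these trees after pruning to a small training error $\varepsilon$. We assume a bounded number of classes and binary weak hypotheses with a small advantage $\gamma$. For binary attributes, every $\beta>1$ gives the optimal size $(1/\varepsilon)^{\Theta(1/\gamma^2)}$, while the Shannon metric $e_1$ gives superpolynomial size. For ternary attributes, every $e_\beta$ gives superpolynomial size. If the number of values is unrestricted and pruning may merge branches, only $e_1$ has a finite bound. We then construct entropy metrics that have the optimal order for every fixed number of values and keep a finite bound in the unrestricted case. That bound is exponential, which the triangle inequality makes unavoidable for smooth concave entropies of sum form.*

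RÉSUMÉ. *Nous déterminons, à des constantes près dans l'exposant, la taille dans le pire des cas des arbres élagués construits avec les métriques entropiques normalisées $e_\beta$, $\beta\ge1$, sous l'hypothèse d'apprentissage faible et pour un nombre borné de classes. Dans le même cadre, nous construisons des métriques d'ordre optimal pour tout nombre fixé de valeurs par attribut.*

KEYWORDS: *generalized entropy, metric, partition, decision tree, boosting*

MOTS-CLÉS : *entropie généralisée, métrique, partition, arbre de décision, boosting*

## 1. Introduction

In [SIM 03], Simovici and Jaroszewicz extended the partition metric of López de Mántaras [MÁN 91] to a family $e_\beta$, $\beta\geq1$. They gave two reasons for selecting attributes by distance. A monotonicity theorem suggests that attributes with many values are not favored, and experiments suggest that a good choice of $\beta$ gives smaller trees. We determine how far each suggestion holds in the weak learning model of Kearns and Mansour [KEA 99].

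For a finite set $A$, let $\omega_A$ and $\iota_A$ be its coarsest and finest partitions. The trace of a partition $\pi$ on $C\subseteq A$ is denoted by $\pi_C$, and $w(C)=|C|/|A|$ is the *mass* of $C$.

**Definition 1.1** An *entropy function* is a continuous concave function $f$ on $[0,1]$ that vanishes at $0$ and $1$ and is positive and of class $C^2$ on $(0,1)$. Put

$$\mathcal H(\pi)=\sum_{B\in\pi}f(w(B)),\qquad \mathcal H(\pi|\sigma)=\sum_{C\in\sigma}w(C)\,\mathcal H(\pi_C),$$

$$d_f(\pi,\sigma)=\mathcal H(\pi|\sigma)+\mathcal H(\sigma|\pi),\qquad e_f(\pi,\sigma)=\frac{2d_f(\pi,\sigma)}{d_f(\pi,\sigma)+\mathcal H(\pi)+\mathcal H(\sigma)}.$$

Here $\mathcal H(\pi_C)$ uses proportions within $C$, and $e_f(\omega_A,\omega_A)=0$. □

The metrics $e_\beta$ come from $f_\beta(p)=p-p^\beta$ for $\beta>1$ and from $f_1(p)=p\ln(1/p)$. We write $\mathcal H_1$ for Shannon entropy. We shall also use

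$$\hat f_\alpha(p)=p\ln(1/p)+p(1-p)^\alpha,\qquad 1/2\le\alpha<1,$$

whose normalized distance is denoted by $\hat e_\alpha$.

A *database* consists of a set $A$ of records, a class partition $\kappa$, and a family of partitions called *attributes*. A subset of $A$ is *impure* if it meets at least two classes. Throughout, there are at most $c$ classes, where $c\ge2$ is fixed.

**Definition 1.2** A database is *$\gamma$-separable* if, for every class $K$ and every set $C$ that meets both $K$ and $A-K$, some two-block attribute has a block $B$ with

$$\left|\frac{|B\cap C\cap K|}{|C\cap K|}-\frac{|B\cap (C-K)|}{|C-K|}\right|\ge2\gamma.$$ □

This follows from the weak hypothesis assumption of [KEA 99], applied to each class against the rest. That assumption says that, under every distribution on the records, some binary attribute predicts membership in the class with error at most $1/2-\gamma$.

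The *full tree* of $e_f$ has root $A$. At an impure node $C$ we choose, among the attributes that split $C$, an attribute $\pi$ that minimizes $e_f(\pi_C,\kappa_C)$. The children of $C$ are the blocks of $\pi_C$.

A *pruned tree* is a set $S$ of nodes that contains the root and is closed under taking parents. Each record is assigned to the deepest node of $S$ that contains it, and each node predicts the most frequent class among the records assigned to it. The *size* of $S$ is $|S|$, and its *error* is the mass of the misclassified records.

Thus the omitted children of a node are merged into one default branch. When attributes have at most $k$ blocks, $S$ can be completed to an ordinary tree with at most $k|S|$ leaves and no larger error. For $k=2$, at most $|S|$ leaves are needed.

**Definition 1.3** For $2\le k\le\infty$, let $N_k(e_f)$ be the least $N\le\infty$ with the following property: for every $\gamma$-separable database whose attributes have at most $k$ blocks, every full tree of $e_f$ has a pruned tree of size at most $N$ and error at most $\varepsilon$. □

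Put $L=\ln(1/\varepsilon)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $f$, on $c$, and on $k$ when $k$ is finite. In the theorems, $\gamma$ and $\varepsilon$ lie below positive thresholds that depend on the same data. All bounds hold however ties are broken.

**Theorem 1.4** *For $\beta\geq 1$, the order of magnitude of $\ln N_k(e_\beta)$, in the sense of $\asymp$, is given by Table 1.*

| | $k=2$ | $3\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $\beta=1$ | $\dfrac{L}{\gamma^2}+\dfrac{L^2}{\ln(2+\gamma^2L)}$ | $\dfrac{L^2}{\gamma^2}$ | $\dfrac{L^2}{\gamma^2\varepsilon}$ |
| $\beta>1$ | $\dfrac{L}{\gamma^2}$ | $\dfrac{L^2}{\gamma^2}$ | $\infty$ |

**Table 1.** *Logarithm of the worst-case tree size*

No $e_\beta$ is therefore both polynomial in $1/\varepsilon$ on binary attributes and bounded on arbitrary attributes. The metrics $\hat e_\alpha$ have both properties, and they remain polynomial for every fixed $k$.

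**Theorem 1.5** *For $1/2\le\alpha<1$, the mapping $\hat e_\alpha$ is a metric, and*

$$\ln N_k(\hat e_\alpha)\asymp L/\gamma^2\quad(2\le k<\infty),\qquad \ln N_\infty(\hat e_\alpha)\lesssim(\gamma^2\varepsilon)^{-1/\alpha}.$$

The first bound is optimal among all decision trees. The exponent $1/\alpha$ in the second can be taken arbitrarily close to the limit for entropy metrics:

**Theorem 1.6** *(i) There are $\gamma$-separable databases with binary attributes on which every decision tree of error at most $\varepsilon$ has $N$ leaves with $\ln N\gtrsim L/\gamma^2$.*

*(ii) If $f$ is an entropy function and $d_f$ satisfies the triangle inequality on every finite set, then $\ln N_\infty(e_f)\gtrsim(\gamma^2\varepsilon)^{-1}$.*

Kearns and Mansour [KEA 99] studied rules that maximize the decrease of an impurity. They proved the upper bounds $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$ for the Gini index, $(1/\varepsilon)^{O(L/\gamma^2)}$ for Shannon entropy, and $(1/\varepsilon)^{O(1/\gamma^2)}$ for the impurity $\sqrt{q(1-q)}$. We borrow this last impurity as a potential function. It also suggested the second term of $\hat f_\alpha$. Part (i) of Theorem 1.6 is the known majority-vote obstruction (see [KEA 99]), and we prove it only for completeness.

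Later work treats multi-way splits by dividing the gain by the logarithm of the number of branches [MAN 99]. There are also results for many classes [CHO 16] and for parametric families of impurities [NOC 23]. These analyses do not cover the distance rule, which is normalized and involves the reverse entropy $\mathcal H(\pi|\kappa)$. (For $\beta=2$, two classes and binary attributes, it happens to order attributes as the Gini gain does.) The distance rule has been compared with others experimentally [MÁN 98, SIM 03], and a bias of related measures toward many blocks was observed in [ROM 16]. We know of no earlier worst-case analysis of its tree size.

## 2. Generalized Distances and the Progress of a Split

**Theorem 2.1** *For $f=\hat f_\alpha$, both $d_f$ and $e_f$ are metrics.*

**Proof.** We follow the scheme of [SIM 03]. The function $g(p)=f(p)/p$ is decreasing. It satisfies $g(st)\le g(s)+g(t)$, because $1-st\le(1-s)+(1-t)$ and $x^\alpha$ is subadditive. Hence

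$$\mathcal H(\pi)\le\mathcal H(\pi\wedge\sigma)\le\mathcal H(\pi|\sigma)+\mathcal H(\sigma).$$

Apply this inside each block of a partition $\rho$, and then use concavity:

$$\mathcal H(\pi|\rho)\le\mathcal H(\pi|\sigma\wedge\rho)+\mathcal H(\sigma|\rho)\le\mathcal H(\pi|\sigma)+\mathcal H(\sigma|\rho).$$

Also, $\mathcal H(\pi|\sigma)=0$ exactly when $\sigma$ refines $\pi$. Thus $d_f$ is a metric. Since $\mathcal H(\pi)=d_f(\pi,\omega_A)$, the mapping $e_f$ is the Steinhaus transform of $d_f$ with base point $\omega_A$. It is a metric by the computation in Theorem 2.14 of [SIM 03], which uses only the inequalities above. ∎

Fix an impure set $C$ and an attribute that splits it. In this section $\pi$ and $\kappa$ denote traces on $C$, and all proportions are taken within $C$. Put

$$J=\mathcal H(\pi)+\mathcal H(\kappa)-d_f(\pi,\kappa),\qquad U=\frac{J}{\mathcal H(\pi)+\mathcal H(\kappa)}.$$

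Since $e_f=2(1-U)/(2-U)$, minimizing the distance is the same as maximizing the *score* $U$.

Let $p_x$, $q_y$ and $p_{xy}$ be the proportions of block $x$ of $\pi$, of class $y$, and of their intersection. Put

$$\tau=1-\max_xp_x,\qquad q=1-\max_yq_y.$$

With $D(u,t)=f(t)+f'(t)(u-t)-f(u)\ge0$, we have

$$J=\sum_{x,y}\Big[q_y\,D(p_{xy}/q_y,\;p_x)+p_x\,D(p_{xy}/p_x,\;q_y)\Big], \tag{1}$$

because the linear terms cancel. Write $D_\beta$ and $D_\varphi$ for the functions $D$ that belong to $f_\beta$ and to $\varphi(p)=p(1-p)^\alpha$.

**Lemma 2.2** *For $0\le u\le1$ and $0<t<1$,*

$$D_\beta(u,t)\asymp(u-t)^2\max(u,t)^{\beta-2}\lesssim(\sqrt u-\sqrt t)^2\qquad(\beta>1), \tag{2}$$

$$D_1(u,t)\asymp(\sqrt u-\sqrt t)^2\ln(2+u/t),\qquad D_1(u,t)\le(u-t)^2/t, \tag{3}$$

$$D_\varphi(u,t)\asymp(\sqrt{1-u}-\sqrt{1-t})^2(1-t)^{\alpha-1}. \tag{4}$$

**Proof.** In the equivalences of (2) and (3), the quotient of the two sides depends only on $u/t$. It is positive and continuous, with finite positive limits at $0$, $1$ and $\infty$. The other two inequalities follow from $(u-t)^2\le4\max(u,t)(\sqrt u-\sqrt t)^2$ and $\ln z\le z-1$.

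For (4), write $\varphi(p)=(1-p)^\alpha-(1-p)^{1+\alpha}$. The same quotient argument shows that the first term contributes the stated order. By (2), the second contributes a nonnegative amount of no larger order. ∎

Put $v_y=q_y(1-q_y)$, and define the potential $\psi(C)=\sum_y\sqrt{v_y}$. Since $v_y\le q$ and $\sum_y v_y\ge q$, we have $q\le\psi(C)\le c\sqrt q$. The *progress* $\eta\in[0,1]$ of the split is defined by

$$\sum_xp_x\,\psi(C_x)=(1-\eta)\,\psi(C), \tag{5}$$

where the $C_x$ are the blocks of $\pi$.

Suppose that there are two classes, and let $(a_x)$ and $(b_x)$ be the distributions of $\pi$ within them. Then $\eta=1-\sum_x\sqrt{a_xb_x}$. In general, let $\eta_y$ be this quantity for class $y$ against the union of the other classes. Then

$$\eta\,\psi(C)=\sum_y\sqrt{v_y}\,\eta_y. \tag{6}$$

**Lemma 2.3** *The following bounds hold, with constants independent of the number of blocks of $\pi$.*

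*(i) For $f_\beta$ with $\beta>1$, we have $J\lesssim q\eta$. If $\pi$ has two blocks and $r=\min(\beta,2)$, then $J\lesssim q\eta\,[(\tau+q)(1+\eta/\tau)]^{r-1}$.*

*(ii) For $f_1$, we have $J\lesssim q\eta\ln(2/q)$. If $\pi$ has two blocks, then $J\lesssim q\eta(1+\eta/\tau)$.*

*(iii) For $\hat f_\alpha$, we have $J\lesssim\eta(q^\alpha+q\tau^{\alpha-1})$ and $J\lesssim\tau^\alpha$.*

**Proof.** Suppose first that there are two classes, and put $v=q(1-q)\asymp q$. Let

$$h=\sum_{x,y}\big(\sqrt{p_{xy}}-\sqrt{p_xq_y}\big)^2.$$

The expression $\sum_x(\sqrt{a_x}-\sqrt{b_x})^2=2\eta$ is convex in each of the two distributions, and $(p_x)$ is their mixture with weights $q$ and $1-q$. Therefore $h\le4v\eta$. The first bounds in (i) and (ii) now follow from (1), (2) and (3), since $p_{xy}/(p_xq_y)\le1/v$.

Let $\pi$ have two blocks. The number $\Delta=|p_{xy}-p_xq_y|$ is then the same in all four cells. Put $M=\max(\Delta,\tau v)$. Every cell satisfies $\max(p_{xy},p_xq_y)\ge M$. The cell with the smallest $p_xq_y$ also satisfies $\max(p_{xy},p_xq_y)\le3M$, so $\Delta^2\le12hM$. Consequently,

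$$M\lesssim\tau v+h\lesssim\tau v(1+\eta/\tau).$$

For $\beta>1$, (1) and (2) give

$$J\lesssim\Delta^2M^{r-2}\min(\tau,v)^{1-r}\lesssim h\left(\frac{M}{\min(\tau,v)}\right)^{r-1}.$$

For $\beta=1$, (3) gives $J\lesssim\Delta^2/(\tau v)\lesssim hM/(\tau v)$. These imply the remaining bounds in (i) and (ii).

For (iii), the Shannon part of $J$ is $\lesssim v^\alpha\eta$ by (ii). We bound the part due to $\varphi$ by means of (4).

- The second terms of (1) have sum $\lesssim hv^{\alpha-1}$.
- The first terms of (1) for a largest block $x_0$ have sum $\lesssim h\tau^{\alpha-1}$. Indeed, the Euclidean triangle inequality gives
$$\Big(\sqrt{1-p_{x_0y}/q_y}-\sqrt{1-p_{x_0}}\Big)^2\le\sum_{x\ne x_0}\Big(\sqrt{p_{xy}/q_y}-\sqrt{p_x}\Big)^2.$$
- Every other block has $p_x\le1/2$, so $D_\varphi(u,p_x)\lesssim(u-p_x)^2\lesssim(\sqrt u-\sqrt{p_x})^2$. The first terms for these blocks have sum $\lesssim h$.

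Thus $J\lesssim\eta(v^\alpha+v\tau^{\alpha-1})$. Moreover, $\eta\le1-\min(a_{x_0},b_{x_0})\le\tau/v$. Together with $\eta\le\eta^\alpha$, this gives $J\lesssim\tau^\alpha$.

Now allow up to $c$ classes. By (1), $J\le\sum_yJ_y$, where $J_y$ is computed for class $y$ against the rest. By (6), $\sqrt{v_y}\,\eta_y\le c\sqrt q\,\eta$. Since $v_y\le q$ and $\alpha\ge1/2$, it follows that

$$v_y\eta_y^s\lesssim q\eta^s\ \ (1\le s\le2),\qquad v_y^\alpha\eta_y\lesssim q^\alpha\eta,\qquad v_y\eta_y\ln\frac2{v_y}\lesssim q\eta\ln\frac2q.$$

Summing the two-class bounds, and using $(1+z)^{r-1}\asymp1+z^{r-1}$ in (i), proves the lemma. ∎

**Lemma 2.4** *In a $\gamma$-separable database, the attribute chosen at an impure node satisfies*

$$J\gtrsim\gamma^2q\,(\tau+q)\qquad\text{for }f_\beta,\ \beta>1, \tag{7}$$

$$J\gtrsim\gamma^2q\,\big(\mathcal H_1(\pi)+q\ln(2/q)\big)\qquad\text{for }f_1, \tag{8}$$

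$$J\gtrsim\gamma^2q^\alpha\big(\mathcal H_1(\pi)+\tau^\alpha+q^\alpha\big)\qquad\text{for }\hat f_\alpha. \tag{9}$$

**Proof.** Apply Definition 1.2 to a most frequent class $K$, whose proportion is $1-q\ge1/c$. Let the larger block of the resulting attribute have proportion $p\ge1/2$ in $C$, proportion $a$ outside $K$, and proportion $b$ inside $K$. Then $|a-b|\ge2\gamma$. The denominator of the score of this attribute is bounded by a constant.

For $\beta\ge1$ we have $D_\beta(u,p)\gtrsim(u-p)^2$. The first terms of (1) for this block, together with Jensen's inequality, show that the score is $\gtrsim q(1-q)(a-b)^2\gtrsim\gamma^2q$.

For $\hat f_\alpha$, take the second term of (1) for this block and the class $K$. By (4), the score is

$$\gtrsim q^\alpha(\sqrt a-\sqrt p)^2\gtrsim q^\alpha(1-q)^2(a-b)^2\gtrsim\gamma^2q^\alpha.$$

The chosen attribute has at least this score, so it remains to bound its denominator from below. For $\beta>1$ we have $\mathcal H(\pi)\ge1-(1-\tau)^{\beta-1}\gtrsim\tau$, and likewise $\mathcal H(\kappa)\gtrsim q$. For Shannon entropy, $\mathcal H_1(\kappa)\gtrsim q\ln(2/q)$. Finally, $\sum_x\varphi(p_x)\ge\tau^\alpha$ and $\sum_y\varphi(q_y)\ge q^\alpha$. ∎

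## 3. Upper Bounds on the Size of Trees

The chosen split may make much less progress than a weak hypothesis would. This is harmless if it also fragments the node very little. The next lemma makes the comparison precise.

**Lemma 3.1** *Let $\varepsilon\le1/8$ and $0<\eta_0\le1$. Suppose that every node of a full tree with $q>\varepsilon/3$ has progress $\eta\ge\eta_0$. In each case below there is a pruned tree $S$ of error at most $\varepsilon$ with the stated size.*

*(a) If these nodes satisfy $\sum_xp_x^{1-\lambda}\le1+W\eta$, where $0<\lambda<1$ and $W\ge1$, then $\ln|S|\lesssim WL/\lambda+\ln(1/\eta_0)$.*

*(b) If these nodes satisfy $\mathcal H_1(\pi)\le W\eta$, where $W\ge1$, then $\ln|S|\lesssim WL/\varepsilon+\ln(1/\eta_0)$.*

**Proof.** Let $t(C)$ be the sum of the progress over the proper ancestors of $C$, and put $T=\ln(3c/\varepsilon)$. Stop each path at its first node with $q\le\varepsilon/3$ or $t\ge T$. The stopping nodes form a partition $\Lambda$ of $A$. They satisfy $t\le T+1$ and have depth at most $T/\eta_0+1$.

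By (5) and the inequality $(1-\eta)\exp(\eta)\le1$, induction on the splits gives

$$\sum_{C\in\Lambda}w(C)\,\psi(C)\exp(t(C))\le\psi(A)\le c.$$

Since $q\le\psi$, majority prediction on $\Lambda$ has error at most $\varepsilon/3+c\exp(-T)=2\varepsilon/3$.

Let $S$ consist of the nodes of the stopped tree that have mass at least $\delta$. Then $|S|\le(T/\eta_0+2)/\delta$. The error of $S$ is at most $2\varepsilon/3+\mu$, where $\mu$ is the total mass of the blocks of $\Lambda$ lighter than $\delta$. We choose $\delta$ so that $\mu\le\varepsilon/3$.

In case (a), induction gives $\sum_{C\in\Lambda}w(C)^{1-\lambda}\exp(-Wt(C))\le1$. Hence $\mu\le\delta^\lambda\exp(W(T+1))$, and we take

$$\ln(1/\delta)=\big(W(T+1)+\ln(3/\varepsilon)\big)/\lambda.$$

In case (b), the chain rule gives

$$\mathcal H_1(\Lambda)\le W\sum_{C\in\Lambda}w(C)\,t(C)\le W(T+1).$$

Since $\mu\ln(1/\delta)\le\mathcal H_1(\Lambda)$, we take $\ln(1/\delta)=3W(T+1)/\varepsilon$. ∎

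**Theorem 3.2** *The upper bounds of Theorem 1.4 hold.*

**Proof.** Consider a node with $q>\varepsilon/3$. Lemmas 2.3 and 2.4 give

$$\eta\gtrsim\gamma^2(\tau+q)\quad(\beta>1),\qquad \eta\gtrsim\gamma^2\big(\mathcal H_1(\pi)/L+q\big)\quad(\beta=1). \tag{10}$$

We may therefore take $\eta_0\asymp\gamma^2\varepsilon$. The term $\ln(1/\eta_0)$ is then absorbed by every bound in Table 1.

*Case $\beta>1$, $k=2$.* Inequality (7) and Lemma 2.3(i) give

$$\eta\,(1+\eta/\tau)^{r-1}\gtrsim\gamma^2\tau^{2-r}.$$

If $\eta\le\tau$, then $\eta\gtrsim\gamma^2\tau^{2-r}$. Otherwise $\eta^r\gtrsim\gamma^2\tau$. Since $2-r\le1/r<1$, both cases give $\eta\gtrsim\gamma^2\tau^{1/r}$. Also $\sum_xp_x^{1/r}\le1+\tau^{1/r}$. Lemma 3.1(a) applies with $\lambda=1-1/r$ and $W\asymp\gamma^{-2}$.

*Case $\beta\ge1$, $3\le k<\infty$.* Take $\lambda=1/L$. For $\beta>1$,

$$\sum_xp_x^{1-\lambda}-1\le k(\tau+q)^{1-\lambda}\lesssim\tau+q,$$

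because $\tau+q>\varepsilon/3$. For $\beta=1$, use $p^{1-\lambda}-p\le3\lambda p\ln(1/p)$ when $p\ge\varepsilon$, and $p^{1-\lambda}\le3\varepsilon$ when $p<\varepsilon$. This gives

$$\sum_xp_x^{1-\lambda}-1\lesssim\mathcal H_1(\pi)/L+q.$$

By (10), Lemma 3.1(a) applies in both cases with $W\asymp\gamma^{-2}$.

*Case $\beta=1$, $k=\infty$.* By (10), Lemma 3.1(b) applies with $W\asymp L/\gamma^2$.

*Case $\beta=1$, $k=2$.* Put $z=\gamma^2\ln(1/\tau)$. Inequality (8) and Lemma 2.3(ii) give $(\eta/\tau)(1+\eta/\tau)\gtrsim z$. Hence

$$\eta\gtrsim\tau\min(z,\sqrt z).$$

We also have $\gamma^2q^2\lesssim J\le2\mathcal H_1(\pi)\lesssim\sqrt\tau$, so $\ln(1/\tau)\lesssim\ln(1/(\gamma\varepsilon))$. Thus $z\le Z$ for a number $Z\ge4$ that does not depend on the node and satisfies $Z\asymp2+\gamma^2L$.

Take $\lambda=\gamma^2\ln Z/(2Z)$. Convexity in $z$ on $[0,Z]$ gives

$$\tau^{-\lambda}-1=Z^{z/(2Z)}-1\le z/\sqrt Z\le\min(z,\sqrt z).$$

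Since $\tau\le1/2$, we have $(1-\tau)^{1-\lambda}-(1-\tau)\le\lambda\tau\lesssim\tau(\tau^{-\lambda}-1)$. It follows that $\sum_xp_x^{1-\lambda}-1\lesssim\eta$. Lemma 3.1(a), with $W\asymp1$, gives

$$\ln|S|\lesssim\frac{LZ}{\gamma^2\ln Z}\lesssim\frac L{\gamma^2}+\frac{L^2}{\ln(2+\gamma^2L)}.$$ ∎

**Theorem 3.3** *The upper bounds of Theorem 1.5 hold.*

**Proof.** Consider again a node with $q>\varepsilon/3$. Inequality (9) and the two bounds of Lemma 2.3(iii) give

$$\eta\,\big(1+(q/\tau)^{1-\alpha}\big)\gtrsim\gamma^2\big(\mathcal H_1(\pi)+\tau^\alpha+q^\alpha\big),\qquad \tau\gtrsim\gamma^{2/\alpha}q^2. \tag{11}$$

If $\tau\ge q$, then $\eta\gtrsim\gamma^2\tau^\alpha$. If $\tau<q$, then $\eta\gtrsim\gamma^2q^{2\alpha-1}\tau^{1-\alpha}\ge\gamma^2\tau^\alpha$ as well. By the second part of (11), we may take $\eta_0\asymp\gamma^4\varepsilon^2$.

For finite $k$ we have $\sum_xp_x^\alpha\le1+k\tau^\alpha$. Lemma 3.1(a) applies with $\lambda=1-\alpha$ and $W\asymp\gamma^{-2}$.

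For arbitrary attributes, (11) gives $\mathcal H_1(\pi)\lesssim\gamma^{-2/\alpha}\varepsilon^{\alpha-1}\eta$. Lemma 3.1(b) then gives

$$\ln|S|\lesssim L\,\gamma^{-2/\alpha}\varepsilon^{\alpha-2}\lesssim(\gamma^2\varepsilon)^{-1/\alpha},$$

where the last step uses $2-\alpha<1/\alpha$. ∎

## 4. Lower Bounds on the Size of Trees

All databases in this section have two classes, called positive and negative. We describe them by finite distributions with rational probabilities, which are realized by repeating records. After increasing $\gamma$ and $\varepsilon$ by bounded factors, we may assume that $1/\gamma$ is an integer and that

$$\varepsilon=b^8,\qquad b=2^{-\ell},\qquad \ell\in\mathbb N.$$

Every database contains binary attributes called *voters*, whose number is a multiple of $2/\gamma$. Given the class, the vector of votes is independent of all other attributes. It is uniform among the vectors in which exactly a fraction $1/2+\gamma$ of the votes equal the class.

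Averaging over the voters shows that, under every distribution on the records, some voter has error at most $1/2-\gamma$. These databases therefore satisfy the full weak hypothesis assumption, and in particular they are $\gamma$-separable.

We use two observations.

**(O1)** Consider a node reached without querying a voter, with positive proportion $0<q\le1/2$. Each voter has $\eta\le4\gamma^2$ and $\tau\ge1/4$ there. By Lemma 2.3, its score for $f_\beta$, $\beta\geq1$, is at most $K_0\gamma^2q$, where $K_0$ depends only on $\beta$.

**(O2)** If a node of the full tree is not in $S$, all its records receive the same prediction. Hence the error of $S$ is at least the total minority mass of any family of disjoint nodes outside $S$.

**Proof of Theorem 1.6.** (i) Take balanced classes, and let the voters be the only attributes. Suppose that, for arbitrarily many voters, there is a tree with at most $N$ leaves and error at most $\varepsilon$. We may assume that no path repeats a voter. There are finitely many tree shapes, so in the limit we obtain such a tree for votes that are independent given the class.

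Let $P_+$ and $P_-$ be the probabilities of a leaf of depth $j$ within the two classes. Then $\sqrt{P_+P_-}=2^{-j}(1-4\gamma^2)^{j/2}$. Summing over leaves, $\sum2^{-j}=1$ and $\sum j2^{-j}\le\log_2N$. The inequalities of Cauchy–Schwarz and Jensen give

$$\varepsilon\ge\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2\ge\frac14(1-4\gamma^2)^{\log_2N}.$$

This proves (i).

(ii) Let $g(p)=f(p)/p$, and let $\pi_i$ partition $\{0,1\}^n$ by the first $i$ coordinates. The triangle inequality gives

$$g(2^{-n})=d_f(\pi_0,\pi_n)\le\sum_{i<n}d_f(\pi_i,\pi_{i+1})=2nf(1/2).$$

Since $g$ is nonincreasing, $g(p)\lesssim\ln(2/p)$.

Take balanced classes. Add to the voters one attribute that divides each class into a block of mass $1/2-2\varepsilon$ and $m$ blocks of mass $2\varepsilon/m$. At the root this attribute has $J\ge2f(1/2)$ and entropy $\lesssim1+\varepsilon\ln m$. A voter has score $\lesssim\gamma^2$, because $f$ is of class $C^2$ near $1/2$.

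The new attribute is therefore chosen if $m=\lceil\exp(\theta/(\gamma^2\varepsilon))\rceil$, where $\theta>0$ is a small constant. A pruned tree $S$ assigns at least $m-|S|$ small blocks of each class to the root. An error of at most $\varepsilon$ forces $|S|\ge m/2$. ∎

Part (i) supplies all the lower bounds of order $L/\gamma^2$, and so completes the proof of Theorem 1.5. The next three theorems complete Table 1.

**Theorem 4.1** *We have $\ln N_2(e_1)\gtrsim L^2/\ln(2+\gamma^2L)$, even for databases with $O(1/\gamma+1/\varepsilon)$ attributes.*

**Proof.** Let $R=\lceil K_1(2+\gamma^2L)\rceil$, where $K_1\ge8$ is a large constant. For small $\varepsilon$ we have $R\le b^{-1/2}$. Let $j$ be the largest integer with $R^j\le b^{-2}$, so that $j\asymp L/\ln R$.

Give the positive class mass $b^4$. Add $n=4j/b$ binary tests, independent given the class. Each equals $1$ with probability $Rb$ on positive records and with probability $b$ on negative records. Note that $n\le1/\varepsilon$ for small $\varepsilon$.

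Consider a node reached by querying only tests, at most $j$ of which returned $1$. An outcome $1$ multiplies the odds of the positive class by $R$, and an outcome $0$ decreases them. Hence $q\le2b^2$ at this node.

An unused test has $\tau=b(1+q(R-1))\le2b$. By (1),

$$J\ge q\,D_1(Rb,\tau)\ge qRb\,(\ln(R/2)-1)\ge qRb.$$

The denominator of its score is $\lesssim bL$, so the score is $\gtrsim qR/L$. For large $K_1$ this exceeds the bound in (O1). The rule therefore chooses an unused test at every such node, as long as one remains.

Consider the nodes at which a test has just returned $1$ for the $j$th time. They are disjoint and have negative majorities. Each contains at most a fraction $(Rb)^j\le b^{j/2}$ of the positive class. Together they contain at least $3/4$ of that class, by Markov's inequality for the waiting time, whose mean is at most $j/b$.

By (O2), a pruned tree of error at most $\varepsilon$ satisfies

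$$b^8\ge b^4\big(3/4-|S|\,b^{j/2}\big).$$

Thus $|S|\ge b^{-j/2}/2$. ∎

**Theorem 4.2** *For every $\beta\ge1$ we have $\ln N_3(e_\beta)\gtrsim L^2/\gamma^2$.*

**Proof.** Let $a=R\gamma^2b$, where $R$ is a large integer constant. For small $\gamma$ we have $a\le b$. Give the positive class mass $b^4$, and add $n=\lfloor L/(8a)\rfloor$ ternary tests, independent given the class.

A test equals $2$ with probability $a$ on positive records, and never on negative records. Given that it is not $2$, it equals $1$ with probability $b$ and $0$ otherwise, in both classes.

At a node reached only by test outcomes $0$ and $1$ we have $q\le b^4$. By (1), an unused test has $J\ge qa\,D_\beta(1,q)$.

- If $\beta>1$, then $D_\beta(1,q)\gtrsim1$, and the denominator of the score is $\lesssim b$.
- If $\beta=1$, then $D_1(1,q)\gtrsim L$, and the denominator is $\lesssim bL$.

In both cases the score is $\gtrsim qa/b=R\gamma^2q$, which exceeds the bound in (O1) for large $R$. The full tree therefore has a node for each outcome sequence in $\{0,1\}^n$.

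These nodes have negative majorities, and their total positive mass is

$$\mu=b^4(1-a)^n\ge b^4\exp(-L/4)=b^6\ge4\varepsilon.$$

This mass is distributed over the sequences as $n$ independent trials with success probability $b$. Put $j=\lfloor nb\rfloor\asymp L/\gamma^2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence the sequences with at least $j$ ones carry mass at least $\mu/2$, and each of them carries at most $\mu b^j$.

By (O2), $\varepsilon\ge\mu(1/2-|S|b^j)$. Thus $|S|\ge b^{-j}/4$. ∎

**Theorem 4.3** *We have $N_\infty(e_\beta)=\infty$ for $\beta>1$, and $\ln N_\infty(e_1)\gtrsim L^2/(\gamma^2\varepsilon)$.*

**Proof.** Let $\beta>1$. Take a balanced database with voters, and add the attribute $\iota_A$. All entropies are at most $1$, so this attribute has score at least $\mathcal H(\kappa)/2$ at the root. For small $\gamma$ it is chosen. A pruned tree then has error at least $1/2-|S|/|A|$, and $|A|$ can be arbitrarily large.

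Let $\beta=1$, and put $m=\lceil\exp(\theta L^2/(\gamma^2\varepsilon))\rceil$ for a small constant $\theta>0$. For $1\le i\le\ell$ take the following sets, all pairwise disjoint:

- a positive set $P_i$ of mass $2^{-i}b$;
- a set $Z_i$ of mass $8\varepsilon/\ell$, divided into $m$ equal blocks, each half positive and half negative.

All other records are negative. The blocks of the attribute $\pi_i$ are $P_i$, the $m$ blocks of $Z_i$, and the rest of $A$.

Consider a node obtained from $A$ by removing $P_i\cup Z_i$ for some, but not all, indices. Its mass is at least $1/2$. Let $i$ be the least remaining index. The positive mass of the node is at most $2w(P_i)+4\varepsilon\le3w(P_i)$. Thus $q\le3b$, and (1) shows that $\pi_i$ has

$$J\ge(q/3)\,D_1(1,q)\gtrsim qL.$$

The denominator of its score is at most

$$\ln6+(16\varepsilon/\ell)\ln m\lesssim1+\theta L/\gamma^2.$$

The score is therefore $\gtrsim q\min(L,\gamma^2/\theta)$. For small $\theta$ and $\gamma$, this exceeds the bound in (O1).

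It follows that the rule uses all the attributes $\pi_i$, in some order, along one branch. The $\ell m$ blocks of the sets $Z_i$ are then disjoint nodes, each of minority mass $4\varepsilon/(\ell m)$. By (O2), $|S|\ge3\ell m/4$. ∎

The first assertion is consistent with Theorem 3.1 of [SIM 03]. That theorem compares an attribute with certain refinements of itself, whereas here $\iota_A$ competes with weak hypotheses.

Finally, the normalization cannot be dropped.

**Theorem 4.4** *Let $f$ be any entropy function, and select attributes by minimizing $d_f$. For small $\gamma$ and $\varepsilon<1/4$, the size needed to reach error $\varepsilon$ is unbounded on $\gamma$-separable databases with binary attributes.*

**Proof.** Take balanced classes and voters. Give each record an independent uniform index in $\{1,\dots,2m\}$, and add the indicator of each index as an attribute.

Consider a node defined only by these indicators, at which at least $m$ indices remain. An unused indicator is at distance $2f(1/2)+o(1)$ from the class partition, as $m\to\infty$. A voter is at distance $4f(1/2)-O(\gamma^2)$. For large $m$, the rule therefore removes $m$ indices one at a time. It reaches a node of depth $m$ and minority mass $1/4$, which must belong to $S$ by (O2). ∎

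## 5. Conclusions

Under weak learning, the parameter $\beta$ has a provable effect on tree size. Fix a small $\gamma$ and consider the databases of Theorem 4.1. There the Shannon metric needs a tree whose size is superpolynomial in $1/\varepsilon$ and in the number of attributes, while every fixed $\beta>1$ gives polynomial size. The price is that for $\beta>1$ a record identifier can be preferred to every weak hypothesis.

The entropy $\hat f_\alpha$ avoids this conflict by treating the two ends of $[0,1]$ separately. Its logarithmic term penalizes a large number of small blocks. Its power term ensures that a very unbalanced split is chosen only if it makes enough progress.

These results concern worst-case training error, and we have not optimized the dependence on the number of classes. For unrestricted attributes, a gap remains between the exponent $1/\alpha$ of Theorem 1.5 and the exponent $1$ of Theorem 1.6.
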